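# The Limits of Partial Inference by Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much expansion the standard semidefinite program (SDP) needs to recover most binary node labels from noisy edge observations. The answer is a Cheeger constant of order $\log\Delta$, where $\Delta$ is the maximum degree. For every noise level $p\in(0,1/2)$, we construct arbitrarily large graphs with Cheeger constant $(1/4-o(1))\log\Delta/I_p$, where $I_p=-\frac12\log(4p(1-p))$, on which every optimal SDP solution is asymptotically uncorrelated with the truth. On these graphs maximum likelihood recovers almost all labels, and so does the SDP once a vanishing fraction of the nodes is deleted. Conversely, a Cheeger constant of $(2+o(1))\log\Delta/I_p$ suffices on every graph.

## 1 Introduction

A basic task in structured prediction is to label the nodes of a graph given noisy reports on whether adjacent nodes agree. Globerson et al. (2015) and Foster et al. (2018) bounded the achievable Hamming error for classes such as grids and graphs with suitable tree decompositions. Maximum likelihood is intractable on general graphs, and the usual substitute is an SDP. Its ability to recover all labels on a fixed graph was studied by Abbe et al. (2014) through the spectral gap, and by Bello and Honorio (2019) through the Cheeger constant $\phi$ and the maximum degree $\Delta$.

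Ke and Honorio (2023) asked when the same SDP recovers *most* of the $n$ labels. Their motivation was that a few poorly connected nodes rule out exact inference, but should not prevent inference elsewhere. Their error term is small only when $\phi^4\gtrsim\Delta^3\log n$. Zheng and Honorio (2026) obtained partial recovery guarantees of comparable strength for a spectral method. Much sharper results are known when the graph is itself random (Guédon and Vershynin, 2016; Gao and Zhang, 2021).

We ask how far a guarantee in terms of $\phi$ and $\Delta$ can be improved. Two issues are at stake.

- **Expansion.** Maximum likelihood recovers almost all labels as soon as $\phi\to\infty$, whatever the degrees. One might hope for the same from the SDP.
- **Outliers.** One might also hope that a few extra low-degree nodes, whose observations obey the same noise model as all the others, can spoil only a few labels.

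Both hopes fail, at every positive noise level. We know of no earlier lower bound of this kind. The bounds of Lee et al. (2021) are information-theoretic and concern exact inference. Those of Moitra et al. (2016) concern partial recovery in the block model, but use an adversary who sees the random instance. Our graphs are fixed before the noise is drawn.

**Summary of results.** Theorem 1 constructs graphs with $I_p\phi\ge(1/4-o(1))\log\Delta$ on which the SDP, with either standard rounding, does asymptotically no better than guessing. Theorem 2 shows that $I_p\phi\ge(2+o(1))\log\Delta$ always suffices. Hence the polynomial requirement on $\phi$ can be lowered to a logarithmic one that does not involve $n$, and no further. The dependence on $\Delta$ and $p$ is determined up to a factor of $8$. We do not determine the leading constant.

The construction makes the optimal vectors wind once around a circle. Such states are familiar as *local* optima for oscillators on a ring (Wiley et al., 2006). We make them global optima by borrowing the mechanism of helical magnets, in which short-range attraction competes with longer-range repulsion (Yoshimori, 1959), and we analyze them by the Fourier method of Luttinger and Tisza (1946). Here every edge is attractive on average. The repulsion comes from the rare outliers whose observations are tied.

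## 2 Preliminaries

Graphs are finite, simple and connected. Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $\mathcal I$ is the identity matrix.

### 2.1 Generative Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n$ nodes with unknown labels $y^*\in\{\pm1\}^n$. For each edge $e=ij$ we observe $A_{ij}=A_{ji}=z_ey_i^*y_j^*$. The signs $z_e$ are independent and equal $-1$ with probability $p\in(0,1/2)$. All other entries of $A$ are zero. We also observe a vector $w$, obtained by flipping each entry of $y^*$ independently with probability $q<1/2$.

### 2.2 Two-stage Inference Algorithm

The first stage relaxes the maximum likelihood problem $\max_{y\in\{\pm1\}^n}y^\top Ay$ to

$$\text{maximize }\langle A,Y\rangle\quad\text{subject to } Y\succeq0,\ \operatorname{diag}(Y)=\mathbf 1. \tag{1}$$

A feasible $Y$ is the Gram matrix of unit vectors $\sigma_i$. Ke and Honorio ask for a solution of rank one. We allow any rank and round the solution, which makes a lower bound stronger. *Hyperplane rounding* sets $\hat y_i=\operatorname{sign}\langle g,\sigma_i\rangle$ for a standard Gaussian vector $g$. *Eigenvector rounding* takes the signs of a leading eigenvector. The second stage outputs whichever of $\pm\hat y$ has the larger inner product with $w$.

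### 2.3 Problem of Worst-case Partial Inference

Define the overlap and the error by

$$\operatorname{ov}(Y)=\frac{y^{*\top}Yy^*}{n^2}\in[0,1],\qquad \operatorname{err}(y)=\frac1n\min_{\pm}\#\{i:\pm y_i\ne y_i^*\}\in[0,\tfrac12].$$

**Problem 1.** How large must the Cheeger constant be, in terms of $\Delta$ and $p$, for (1) to recover most labels on every graph of maximum degree at most $\Delta$?

### 2.4 Useful Definitions

Let $\partial S$ be the set of edges leaving $S$. The Cheeger constant is $\phi_{\mathcal G}=\min_{0<|S|\le n/2}|\partial S|/|S|$. For $e=ij$, let $b_e$ be the difference of the $i$th and $j$th coordinate vectors. The Laplacian is $L=\sum_eb_eb_e^\top$, and the effective resistance of $e$ is $b_e^\top L^+b_e$. We use Cheeger's inequality in the form $\lambda_2(L)\ge\phi_{\mathcal G}^2/(2\Delta)$ (Mohar, 1989).

The substitution $\sigma_i\mapsto y_i^*\sigma_i$ lets us assume $y^*=\mathbf 1$ in all proofs. Put

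$$\delta_e=1-Y_{ij}=\tfrac12|\sigma_i-\sigma_j|^2\in[0,2].$$

Then (1) minimizes $\sum_ez_e\delta_e$.

## 3 Technical Lemmas

Both lemmas are proved in Appendix A. The first says that the dual certificate for exact inference holds after a few observations are corrected.

**Lemma 1 (Repairing the certificate).** Suppose that every edge has effective resistance at most $r\le1$. Suppose also that $\gamma,\lambda>0$ and $J\ge2r$ satisfy $\mathbb E e^{-\lambda(z_e-\gamma)}\le e^{-J}$. Then there is a random set $\mathcal F\subseteq\mathcal E$ with

$$\mathbb E|\mathcal F|\le\frac{22\,n}{p^2r^2}\,e^{-J/r}$$

such that every feasible $Y$ satisfies $\sum_ez_e\delta_e\ge\gamma\sum_e\delta_e-4|\mathcal F|$.

The second bounds resistance by isoperimetry, in the spirit of Benjamini and Kozma (2005). The maximum degree does not appear in it.

**Lemma 2 (Resistance).** If $\phi=\phi_{\mathcal G}\ge4$, then every edge has effective resistance at most $2/\phi+40\phi^{-3/2}$.

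## 4 Limits of Partial Recovery through Semidefinite Programming

### 4.1 First Stage: Failure to Infer the Label Structure

**Theorem 1.** Fix $p\in(0,1/2)$, $\eta\in(0,1/4)$ and $\varepsilon>0$. For every sufficiently large $\Delta$, there is an infinite family of graphs of maximum degree at most $\Delta$, the smallest having at most $\Delta^4$ nodes, with

$$\phi_{\mathcal G}\ge\Big(\frac14-\eta\Big)\frac{\log\Delta}{I_p}$$

and the following property. For each graph in the family and each $y^*$, with probability at least $1-\varepsilon$, every optimal solution $\hat Y$ of (1) satisfies:

1. $\operatorname{ov}(\hat Y)\le\varepsilon$;
2. eigenvector rounding has error at least $1/2-\varepsilon$;
3. hyperplane rounding has expected error at least $1/2-\varepsilon$.

In this subsection, asymptotic notation refers to $\Delta\to\infty$ with $p$ and $\eta$ fixed. It is uniform over the family.

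**Parameters.** Let $k$ be the least odd integer with $2kI_p\ge(1/4-\eta)\log\Delta$. Set

$$D=\Big\lfloor\frac{\Delta-1}2\Big\rfloor,\qquad K=2\lceil D^{1/4-\eta/2}\rceil,\qquad s=\lceil D^{2/3}\rceil,\qquad \ell=sK,$$

$$\omega=\frac{2\pi}{\ell},\qquad\theta=s\omega=\frac{2\pi}K,\qquad\zeta=\frac{\log D}{\sqrt D},\qquad\gamma=1-2p-\zeta.$$

Since $k=O(\log D)$, for large $\Delta$ we have

$$\ell\le D^{11/12},\qquad\zeta=o(\theta^2),\qquad k^3=o(D\theta^4). \tag{2}$$

The family is indexed by the integers $B\ge D^3$ of the form $2^jD$.

Let $T$ and $T'$ be independent sums of $k$ noise signs each. Define

$$f(c)=\mathbb E\sqrt{T^2+T'^2+2TT'c}\quad(-1\le c\le1),\qquad\beta=-f'(\cos\theta).$$

The function $f$ is concave. It is the mean optimal score of a node that has $k$ neighbors at each of two unit vectors with inner product $c$. Finally, for $j\in\mathbb Z_\ell$ put

$$x_j=1-\cos j\omega,\qquad\rho_j=\frac{x_{js}}{x_j}\ \ (j\neq0),\qquad m=\Big\lfloor\frac{\gamma DB}{\beta\rho_2}\Big\rfloor.$$

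**Lemma 3.** For large $\Delta$:

1. $1\le\beta\le kK$.
2. $s^2/4\le\rho_2\le s^2$, and $\rho_j\le\rho_2$ for $j\notin\{0,\pm1\}$. Moreover, $\rho_1/\rho_2=1+(1/4+o(1))\theta^2$.
3. $D^2\le m\le4DB/s^2\le4BD^{-1/3}$.

*Proof.* (1) We have $\beta=\mathbb E[-TT'/h]$, where $h^2=T^2+T'^2+2TT'\cos\theta$. Since $k$ is odd, $TT'\neq0$. If $TT'>0$, then $h\ge\max(|T|,|T'|)$, so the integrand lies in $[-k,0]$. If $TT'<0$, then $h^2\ge4|TT'|\sin^2(\theta/2)$, so it lies in $[0,kK]$.

On the event $(T,T')=(1,-1)$ the integrand is at least $1/\theta$. This event has probability

$$\binom{k}{(k+1)/2}^2\big(p(1-p)\big)^k\ge\frac{e^{-2kI_p}}{(k+1)^2}=D^{-1/4+\eta-o(1)}.$$

Hence $\beta\ge D^{\eta/2-o(1)}-k\ge1$.

(2) For $1\le j\le\ell/2$ we have $\rho_{\pm j}=(\sin st/\sin t)^2$ with $t=j\omega/2$. On $(0,\pi/s]$ the ratio $\sin st/\sin t$ decreases from $s$ to $0$, because $t\cot t$ decreases on $(0,\pi)$. On $[\pi/s,\pi/2]$ its absolute value is at most $1/\sin(\pi/s)\le s/2$. Also $\sqrt{\rho_2}=\sin\theta/\sin\omega\ge s/2$. This proves the inequalities. The expansion follows from $\rho_1/\rho_2=\cos^2(\omega/2)/\cos^2(\theta/2)$ and $\omega=o(\theta)$.

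(3) Substitute the bounds on $\beta$ and $\rho_2$ into the definition of $m$, and use $B\ge D^3$. ∎

**The graph.** Marcus et al. (2015) proved that every regular bipartite Ramanujan graph has a Ramanujan 2-lift. Starting from $K_{D,D}$, we obtain a $D$-regular bipartite graph with sides of size $B$ whose biadjacency matrix has second singular value at most $2\sqrt{D-1}\le D/2$.

- The *core* $\mathcal H$ consists of blocks $V_a$, $a\in\mathbb Z_\ell$, each of size $B$. A copy of this bipartite graph, called a *link*, joins $V_a$ to $V_{a+1}$.
- For each $a$ we add a set $O_a$ of $m$ *outliers*. Each has $k$ neighbors in $V_a$ and $k$ in $V_{a+s}$. Since $2km\le B$, we can arrange that no core node is adjacent to two outliers.

The resulting graph $\mathcal G$ has maximum degree $2D+1\le\Delta$. It has $n_0=\ell B$ core nodes and $\ell m\le4D^{-1/3}n_0$ outliers. The smallest admissible $B$ is below $2D^3$, and for it $n\le\Delta^4$.

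For any vectors $\sigma_i$, let $\bar\sigma_a$ be their mean on $V_a$, and let $v_a=B^{-1}\sum_{i\in V_a}|\sigma_i-\bar\sigma_a|^2$. The singular value bound gives

$$\sum_{ij\text{ in link }a}|\sigma_i-\sigma_j|^2\ge DB\Big(|\bar\sigma_a-\bar\sigma_{a+1}|^2+\frac{v_a+v_{a+1}}2\Big). \tag{3}$$

**Lemma 4.** For large $\Delta$, $\phi_{\mathcal H}\ge D^{1/12}$ and $\phi_{\mathcal G}=2k$.

*Proof.* Let $S$ be a set of at most $n_0/2$ core nodes, with density $d_a$ in $V_a$. If all $d_a\le3/4$, then (3) applied to the indicator of $S$ gives

$$|\partial_{\mathcal H}S|\ge DB\sum_ad_a(1-d_a)\ge D|S|/4.$$

Otherwise one density exceeds $3/4$ and another is at most $1/2$. Regularity of the links then gives

$$|\partial_{\mathcal H}S|\ge DB\sum_a|d_a-d_{a+1}|\ge DB/2\ge D|S|/\ell.$$

So $\phi_{\mathcal H}\ge D/\ell\ge D^{1/12}$.

Now let $S$ consist of core nodes $S_0$ and outliers $S_1$, with $|S|\le n/2\le2n_0/3$. Then

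$$|\partial_{\mathcal G}S|\ge\tfrac12\phi_{\mathcal H}|S_0|+2k|S_1|-|S_0|\ge2k|S|.$$

A single outlier gives equality. ∎

*Proof of Theorem 1.* Lemma 4 gives the required Cheeger constant. We bound the score of every feasible point in terms of its Fourier coefficients, and compare it with the score of a spiral.

Put $U=\ell DBx_1$. Lemma 3 gives $\ell m=O(U/\theta^2)$. By (2),

$$k^3\ell m/D=o(U\theta^2),\qquad\zeta U=o(U\theta^2),\qquad n_0/D^2=o(U\theta^2). \tag{4}$$

**Step 1: controlling the noise.** For $o\in O_a$, let $T_o$ and $T'_o$ be the sums of the signs on its edges to $V_a$ and to $V_{a+s}$. Put $f_o(c)=\sqrt{T_o^2+T_o'^2+2T_oT_o'c}$. We claim that with probability $1-o(1)$,

$$\sum_{e\in\mathcal H}z_e\delta_e\ge\gamma\sum_{e\in\mathcal H}\delta_e-o(U\theta^2)\quad\text{for all feasible }Y, \tag{5}$$

$$\sum_{e\in\mathcal H}z_e\le(\gamma+2\zeta)\ell DB, \tag{6}$$

$$\sum_a\sup_{|c|\le1}\Big|\sum_{o\in O_a}f_o(c)-mf(c)\Big|=o(U\theta^2). \tag{7}$$

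Each link has Laplacian gap at least $D/2$. Adding edges cannot increase resistance, so every edge of $\mathcal H$ has resistance at most $r=4/D$. By Hoeffding's lemma, Lemma 1 applies to $\mathcal H$ with $\lambda=\zeta$ and $J=\zeta^2/2$. Since $J/r=(\log D)^2/8$, it gives $\mathbb E|\mathcal F|\le n_0/D^3$ for large $D$. Markov's inequality and (4) yield (5).

Chebyshev's inequality yields (6), since $\mathcal H$ has $\ell DB$ edges.

For (7), note that $(T_o,T'_o)$ takes $(k+1)^2$ values and $0\le f_o\le2k$. The number of times a given value occurs in $O_a$ has standard deviation at most $\sqrt m\le m/D$. So the left side of (7) has mean at most $2k(k+1)^2\ell m/D$. Markov's inequality and (4) finish the claim.

From now on we assume (5)–(7).

**Step 2: an upper bound at every feasible point.** Up to a constant and a factor of two, the objective of (1) is

$$Q(\sigma)=-\sum_{e\in\mathcal H}z_e\delta_e+\sum_o\Big\langle\sigma_o,\sum_{i\sim o}z_{oi}\sigma_i\Big\rangle.$$

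Expand $\bar\sigma_a=\sum_{j\in\mathbb Z_\ell}\hat\sigma_je^{\mathrm ija\omega}$, and put $W_j=|\hat\sigma_j|^2$ and $v=\ell^{-1}\sum_av_a$. Since the $\sigma_i$ are unit vectors, Parseval's identity gives

$$\sum_jW_j=1-v,\qquad\frac1\ell\sum_a\big(1-\langle\bar\sigma_a,\bar\sigma_{a+t}\rangle\big)=v+\sum_jW_jx_{jt}\quad(t\in\mathbb Z). \tag{8}$$

Summing (3) over the links and using (5), we bound the core part of $Q$ by

$$-\gamma\ell DB\Big(\sum_jW_jx_j+\frac v2\Big)+o(U\theta^2). \tag{9}$$

Let $c_a=\langle\bar\sigma_a,\bar\sigma_{a+s}\rangle$, and let $a(i)$ be the block containing $i$. The block means have norm at most one, so $|T_o\bar\sigma_a+T_o'\bar\sigma_{a+s}|\le f_o(c_a)$. An outlier $o\in O_a$ therefore contributes at most

$$f_o(c_a)+\sum_{i\sim o}|\sigma_i-\bar\sigma_{a(i)}|.$$

The neighborhoods of the outliers are disjoint. By Cauchy–Schwarz and (4), the second terms add up to at most

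$$\sqrt{2k\ell m\cdot\ell Bv}\le\frac{\gamma\ell DBv}4+\frac{2k\ell m}{\gamma D}=\frac{\gamma\ell DBv}4+o(U\theta^2). \tag{10}$$

Concavity gives $f(c)\le f(\cos\theta)+\beta(1-c-x_s)$. By (7) and (8), the first terms add up to at most

$$Q_0+\ell\beta m\Big(v+\sum_jW_jx_{js}\Big)+o(U\theta^2),\qquad Q_0:=\ell m\big(f(\cos\theta)-\beta x_s\big). \tag{11}$$

Add (9), (10) and (11). The coefficient of $v$ is nonpositive, because $\beta m\le\gamma DB/\rho_2\le\gamma DB/4$. Hence, uniformly in $\sigma$,

$$Q(\sigma)\le Q_0+\sum_jW_jg_j+o(U\theta^2),\qquad g_j:=\ell(\beta m\,x_{js}-\gamma DB\,x_j). \tag{12}$$

We have $g_0=0$. By Lemma 3 and the choice of $m$, we have $g_j\le0$ for $j\notin\{0,\pm1\}$, whereas

$$g_1=g_{-1}\ge\gamma U\Big(\big(1-\tfrac1m\big)\frac{\rho_1}{\rho_2}-1\Big)\ge\frac{\gamma U\theta^2}5. \tag{13}$$

**Step 3: the spiral.** Give every node of $V_a$ the vector $(\cos a\omega,\sin a\omega)$, and give each outlier its best unit vector. Every core edge then has $\delta_e=x_1$, and each outlier contributes exactly $f_o(\cos\theta)$. By (4), (6) and (7), the score is at least

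$$-\gamma U+\ell mf(\cos\theta)-o(U\theta^2)=Q_0+g_1-o(U\theta^2).$$

Comparing with (12) and (13), we find that every optimal solution satisfies

$$W_1+W_{-1}=1-o(1). \tag{14}$$

**Step 4: the shape of an optimal solution.** For $i\in V_a$, let $\tau_i=u\cos a\omega+u'\sin a\omega$ be the sum of the terms $j=\pm1$ in the expansion of $\bar\sigma_a$. By (14),

$$\frac1{n_0}\sum_{i\in\mathcal H}|\sigma_i-\tau_i|^2=1-W_1-W_{-1}=o(1). \tag{15}$$

Thus $\big||\tau_i|^2-1\big|$ has average $o(1)$. On the other hand,

$$|\tau_i|^2=\frac{|u|^2+|u'|^2}2+\frac{|u|^2-|u'|^2}2\cos2a\omega+\langle u,u'\rangle\sin2a\omega.$$

Taking Fourier coefficients shows that $|u|$ and $|u'|$ tend to $1$ and that $\langle u,u'\rangle$ tends to $0$.

Let $Y^\circ_{ij}=\cos((a(i)-a(j))\omega)$ for core nodes $i,j$, and let all other entries of $Y^\circ$ be zero. There are only $o(n)$ outliers, so (15) now gives

$$\|\hat Y-Y^\circ\|_F=o(n). \tag{16}$$

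Since $\mathbf 1^\top Y^\circ\mathbf 1=0$, the first claim follows.

The matrix $Y^\circ$ is $n_0/2$ times a projection of rank two. By (16), any leading unit eigenvector of $\hat Y$ is within $o(1)$ of a unit vector in the range of that projection. Such a vector has core entries $\sqrt{2/n_0}\cos(a(i)\omega-\alpha)$ for some $\alpha$. For fixed $t>0$, the cosine has absolute value at most $t$ on a fraction $O(t+1/\ell)$ of the core. On the rest of the core, the two vectors differ in sign at only $o(n)$ nodes. Letting $t\to0$, we see that the eigenvector has $(1/2+o(1))n$ entries of each sign. This is the second claim.

For the third claim, match the core nodes in pairs $i,i'$ with $a(i')=a(i)+\ell/2$. Then $\tau_{i'}=-\tau_i$, so $|\sigma_i+\sigma_{i'}|$ has average $o(1)$ by (15). A random hyperplane gives $i$ and $i'$ the same sign with probability at most $|\sigma_i+\sigma_{i'}|/2$. A pair with opposite signs contains one error under either global sign. The expected error is therefore $1/2-o(1)$. ∎

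**Remark 1.** The labels remain recoverable. On any graph, a maximum likelihood labeling with error at least $\varepsilon$ yields a set $S$ with $\varepsilon n\le|S|\le n/2$ and $\sum_{e\in\partial S}z_e\le0$. The usual Chernoff and union bounds show that this has probability at most $2^ne^{-\varepsilon I_p\phi_{\mathcal G}n}$. Theorem 1 concerns program (1) and its standard roundings. It does not exclude other estimators, including ones that reuse the graph to postprocess $\hat Y$.

### 4.2 First Stage: A Guarantee of the Same Order

The next theorem shows that no construction can improve on Theorem 1 by more than a constant factor.

**Theorem 2.** For each $p\in(0,1/2)$ there is a constant $C$ with the following property. On every graph with Cheeger constant $\phi\ge1$ and maximum degree at most $\Delta$,

$$\mathbb E\max_{\hat Y\text{ optimal}}\big(1-\operatorname{ov}(\hat Y)\big)\le\Delta\,e^{-I_p\phi/2+C\sqrt\phi}.$$

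Hyperplane rounding of $\hat Y$ has expected error at most $\sqrt{(1-\operatorname{ov}(\hat Y))/2}$. Moreover, $y^*y^{*\top}$ is the unique optimum except with probability at most $n\,e^{-I_p\phi/2+C\sqrt\phi}$.

*Proof.* By enlarging $C$, we may assume that $\phi$ is large in terms of $p$. Let $r=2/\phi+40\phi^{-3/2}$, so that $1/r\ge\phi/2-10\sqrt\phi$. Take $\gamma=r$ and $\lambda=\frac12\log\frac{1-p}p$. Then $\mathbb Ee^{-\lambda z_e}=e^{-I_p}$. By Lemma 2, Lemma 1 applies with $J=I_p-\lambda r$. It gives

$$\mathbb E|\mathcal F|\le n\,e^{-I_p\phi/2+C\sqrt\phi}.$$

An optimal solution scores at least as well as the truth, so $\sum_ez_e\delta_e\le0$. Hence $\sum_e\delta_e\le4|\mathcal F|/r$. If $\mathcal F$ is empty, connectedness forces $\hat Y=\mathbf 1\mathbf 1^\top$. Markov's inequality then proves the last claim.

In general, let $\bar\sigma$ be the mean of all the vectors, so that $\operatorname{ov}(\hat Y)=|\bar\sigma|^2$. Cheeger's inequality gives

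$$1-\operatorname{ov}(\hat Y)=\frac1n\sum_i|\sigma_i-\bar\sigma|^2\le\frac{2\sum_e\delta_e}{n\lambda_2(L)}\le\frac{16\Delta|\mathcal F|}{nr\phi^2}\le\frac{\Delta|\mathcal F|}n.$$

Taking expectations proves the first claim.

Finally, let $\tau$ be a unit vector with $\langle\tau,\bar\sigma\rangle=|\bar\sigma|$. A random hyperplane separates $\sigma_i$ from $\tau$ with probability at most $|\sigma_i-\tau|/2$. The average of $|\sigma_i-\tau|^2$ is $2-2|\bar\sigma|\le2(1-\operatorname{ov}(\hat Y))$. Cauchy–Schwarz gives the rounding bound. ∎

**Remark 2.** The last claim of Theorem 2 also follows from Lemma 2 and the matrix Chernoff method (Tropp, 2012). Lemma 1 is what removes $n$ from the first claim. We do not use Theorem 1 of Ke and Honorio (2023). As printed, its probability bound exceeds one on large complete graphs when all labels but one are requested.

### 4.3 Second Stage: Identification of the Sign

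The error is minimized over the global sign, so the second stage cannot repair the failure in Theorem 1.

Conversely, suppose that $\operatorname{err}(\hat y)\le1/4$. For the better sign of $\hat y$, the sum $w^\top\hat y$ has conditional mean at least $(1-2q)n/2$, because $w$ is independent of the first stage. By Hoeffding's inequality, that sign is selected except with probability $e^{-(1-2q)^2n/8}$.

## 5 Example Graphs and Consequences

Fix $p\in(0,1/2)$ and $\varepsilon>0$.

**Corollary 1 (Bounded-degree expanders).** For every $\phi_0$, there are arbitrarily large graphs of bounded degree and Cheeger constant at least $\phi_0$ on which, with probability at least $1-\varepsilon$, maximum likelihood has error at most $\varepsilon$ and every optimum of (1) has overlap at most $\varepsilon$.

**Corollary 2 (Outliers).** There are arbitrarily large regular graphs $\mathcal H$ such that each of the following holds with probability at least $1-\varepsilon$. On $\mathcal H$, program (1) recovers every label. After a fixed set of at most $\varepsilon|\mathcal V(\mathcal H)|$ new nodes is attached, every optimum has overlap at most $\varepsilon$.

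**Corollary 3 (Partial versus exact inference).** As $n\to\infty$, program (1) achieves exact inference with probability $1-o(1)$ on all graphs with $I_p\phi_{\mathcal G}\ge(2+\varepsilon)\log n$. There is a sequence of graphs with $I_p\phi_{\mathcal G}\ge(1/16-\varepsilon)\log n$ on which its overlap tends to zero in probability.

So when only $n$ and $\phi_{\mathcal G}$ are given, asking the two-stage algorithm for $51\%$ of the labels rather than all of them saves at most a constant factor in expansion.

## Appendix A: Proofs

**Proof of Lemma 1.** We expose the edges one at a time, and correct an edge whenever it threatens a spectral barrier. This adapts the barrier method of Batson et al. (2012) and its online use by Cohen et al. (2016). Determinantal barriers also appear in Akbas and Sra (2026).

*One step.* For $M\succ0$, let $\Psi(M)=-\log\det(\mathcal I-e^{-M})\ge0$. Let $h(x)=1/(e^x-1)$. Given $0<|u|\le1$, put $\alpha=u^\top h(M)u$. We claim that if $1+\alpha(1-e^{-t})>0$, then $M+tuu^\top\succ0$ and

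$$\Psi(M+tuu^\top)\le\Psi(M)-\log\big(1+\alpha(1-e^{-t})\big). \tag{17}$$

The matrix $M+tuu^\top$ is positive definite on a half-line $(t_0,\infty)$ containing $0$. On this half-line put $\psi(t)=e^{-\Psi(M+tuu^\top)}$. Let $\nu_a$ be the eigenvalues of $M+tuu^\top$, and let $c_a$ be the squared coordinates of $u$ in an orthonormal eigenbasis. The formula for the derivative of a matrix function (Bhatia, 1997, Theorem V.3.3) gives

$$(\log\psi)'=\sum_ah(\nu_a)c_a=:\alpha(t),\qquad(\log\psi)''=\sum_{a,b}h[\nu_a,\nu_b]c_ac_b,$$

where $h[\cdot,\cdot]$ is the divided difference. For $x,y>0$,

$$-h[x,y]=\frac{e^x-e^y}{x-y}h(x)h(y)\le\frac{e^x+e^y}2h(x)h(y)=h(x)h(y)+\frac{h(x)+h(y)}2.$$

Since $\sum_ac_a\le1$, we obtain $(\log\psi)''\ge-\alpha(t)^2-\alpha(t)$. Equivalently $\psi''+\psi'\ge0$, so $e^t\psi'(t)$ is nondecreasing. Integrating from $0$ in either direction gives

$$\psi(t)\ge\psi(0)\big(1+\alpha(1-e^{-t})\big)\qquad(t>t_0).$$

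As $t\downarrow t_0$ we have $\psi(t)\to0$, so $1+\alpha(1-e^{-t_0})\le0$. This expression increases with $t$, so it can be positive only for $t>t_0$. The claim follows.

*The process.* Work on $\mathbf 1^\perp$, and let $u_e=r^{-1/2}L^{-1/2}b_e$. Then $|u_e|\le1$ and $\sum_eu_eu_e^\top=\mathcal I/r$. Put

$$\kappa=J-r,\qquad X(z)=1-e^{\kappa-\lambda(z-\gamma)}.$$

The hypothesis gives $X(1)\ge\mathbb EX(z_e)\ge1-e^{-r}\ge r/2$. It also gives $p\,e^{\kappa+\lambda(1+\gamma)}\le1$, so $|X(\pm1)|\le1/p$.

Start from $M=(\kappa/r)\mathcal I$ and process the edges in a fixed order. At edge $e$, compute $\alpha=u_e^\top h(M)u_e$, which does not depend on $z_e$. If $\alpha>p^2r/2$, put $e$ in $\mathcal F$ and set $z'_e=1$. Otherwise set $z'_e=z_e$. Then add $(\lambda(z'_e-\gamma)-\kappa)u_eu_e^\top$ to $M$.

In both cases $1+\alpha X(z_e')>0$. So $M$ stays positive definite, and by (17) the potential decreases by at least $\log(1+\alpha X(z'_e))$.

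- If $e\in\mathcal F$, the decrease is at least $\log(1+p^2r^2/4)\ge p^2r^2/5$.
- If $e\notin\mathcal F$, then $|\alpha X|\le1/4$. Since $\log(1+x)\ge x-x^2$ in this range, the conditional expected decrease is at least $\alpha r/2-\alpha^2/p^2\ge0$.

The potential is nonnegative. Because $J\ge2r$, its initial value is at most $n\,e^{1-J/r}/(1-e^{-1})\le4.4\,n\,e^{-J/r}$. This gives the bound on $\mathbb E|\mathcal F|$.

At the end, $M=\lambda\sum_e(z'_e-\gamma)u_eu_e^\top\succ0$. Hence $\sum_e(z'_e-\gamma)b_eb_e^\top\succeq0$. Pairing this with a feasible $Y$ gives $\sum_ez'_e\delta_e\ge\gamma\sum_e\delta_e$. Finally, $\sum_e(z'_e-z_e)\delta_e\le4|\mathcal F|$. ∎

**Proof of Lemma 2.** Let $e=ij$, and let $x$ solve $Lx=b_e$. The resistance is $x_i-x_j$, and $x$ is largest at $i$ and smallest at $j$. Let $t_0$ be a median of the entries of $x$. By symmetry, it suffices to prove

$$x_i-t_0\le1/\phi+20\phi^{-3/2}.$$

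For $t\in[t_0,x_i)$, let $S_t$ be the set of nodes with potential above $t$. It contains $i$, omits $j$ and has at most $n/2$ nodes. The potential drops across $\partial S_t$ are positive and sum to one.

Suppose that $|S_t|<\sqrt\phi$. The degree of $i$ is at least $\phi$, so at least $\phi-\sqrt\phi$ edges at $i$ leave $S_t$. Each has drop at least $x_i-t$. These values of $t$ therefore occupy length at most

$$\frac1{\phi-\sqrt\phi}\le\frac1\phi+2\phi^{-3/2}.$$

For $b\ge\sqrt\phi$, let $P_b$ be the interval of those $t\in[t_0,x_i)$ with $b\le|S_t|<2b$. For $t\in P_b$, at least $\phi b$ edges leave $S_t$. At most $\phi b/2$ of them have drop $2/(\phi b)$ or more. The others form a simple bipartite graph with at least $\phi b/2$ edges, and hence at least $\sqrt{2\phi b}$ nodes. The potentials of these nodes lie in the open window of length $4/(\phi b)$ centered at $t$.

At most $b$ nodes have potential in the interior of $P_b$. So that interior contains at most $\sqrt{b/(2\phi)}$ disjoint windows, and $P_b$ has length at most

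$$\frac4{\phi b}\Big(1+\sqrt{\frac b{2\phi}}\Big).$$

Summing over $b=\sqrt\phi,\,2\sqrt\phi,\,4\sqrt\phi,\dots$ gives at most $18\phi^{-3/2}$. ∎

**Proof of Corollary 1.** Fix a sufficiently large $\Delta$, and combine Theorem 1 (with $\varepsilon/2$) and Remark 1. ∎

**Proof of Corollary 2.** Take the smallest graph in Theorem 1 and let $\Delta\to\infty$. Its core is $2D$-regular, has at most $\Delta^4$ nodes, and has Cheeger constant at least $D^{1/12}$ by Lemma 4. Theorem 2 gives exact inference on the core with probability $1-o(1)$. There are at most $4D^{-1/3}n_0$ outliers, and Theorem 1 applies once they are attached. ∎

**Proof of Corollary 3.** The first statement follows from the last claim of Theorem 2. For the second, take the smallest graph in Theorem 1 with $\eta\le4\varepsilon$, use $\log\Delta\ge\frac14\log n$, and let $\Delta\to\infty$. ∎
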